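# The price of p-values in combinatorial bandit multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial bandit multiple testing, several arms are queried at once, their rewards may be arbitrarily dependent, and the false discovery rate (FDR) must be at most $\delta$ whenever the experiment stops. Xu, Wang and Ramdas (2021) showed that e-processes need no correction here, while their guarantee for the Benjamini–Hochberg (BH) procedure on p-processes loses a factor of $\log k$ with $k$ arms. We determine how much of this loss is necessary. For every family of allowed queries, the largest valid BH level is asymptotic to $\delta/\Lambda$, for an explicit $\Lambda$, as $\delta\to0$ and $k\to\infty$. When no query is very large, $\Lambda=\log(k/\delta)-H$, where $H$ is the entropy of a greedy cover of the arms by queries. If any $d$ arms may be queried together, this is about $\log(d/\delta)$, even though all $k$ p-values can be dependent. We also find, up to universal constants, the worst-case FDR of every step-up procedure whose critical values satisfy a mild growth condition. Finally, if BH reports only sets of at least $r_0\gg d/\delta$ discoveries, its worst-case FDR at level $\delta$ is at most $\delta+(1+o(1))\sqrt{2\delta d/(\pi r_0)}$, and the constant is sharp.

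## 1 Introduction to dependence corrections in bandit multiple testing

Consider a laboratory that screens many compounds, a few to a plate. Measurements on one plate share reagents and handling, so little can be assumed about their joint distribution. Promising compounds are measured again, with new neighbors each time. After a few rounds, the evidence for any compound may depend on the evidence for any other. It appears that the laboratory must either pay the full correction for arbitrarily dependent p-values or stop using p-values. We show that the necessary correction is determined by which compounds can share a plate, and that it is often much smaller.

**Past work.** Jamieson and Jain (2018) controlled the FDR in bandits with independent arms by running BH on p-processes at a level reduced by a factor of order $\log(1/\delta)$. Xu, Wang and Ramdas (2021), abbreviated XWR below, introduced the combinatorial problem. For dependent rewards, their Proposition 2 runs BH at level $\delta/\ell_k$, where $\ell_k=\sum_{r\le k}1/r$. Their Proposition 4 runs the e-BH procedure (Wang and Ramdas, 2022) at level $\delta$. This gap is one of their main arguments for e-processes, and they illustrate it with bandits on graphs.

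Su (2018) proved that the factor $\log(1/\delta)$ is sharp for independent null p-values and adversarial non-null ones. Nguyen and Fithian (2025) bound the worst-case FDR of BH given a dependency graph. In our problem that graph can be complete even when only pairs are queried (Section 3.2).

The closest recent work is Tavyrikov, Goeman and de Heide (2026), on p-values obtained from running maxima of e-processes in a common filtration. They show that Simes' test needs no correction when test supermartingales move one at a time, and a correction asymptotic to $\log\log k$ when their moves are unrestricted. These cases correspond to querying one arm and querying all arms. We know of no sharp result for the action sets in between.

**Our contribution.**

1. For every action set, Theorem 1 gives upper and lower bounds on the worst-case FDR of any step-up procedure. They match up to universal constants under a mild condition. The lower bounds need only Gaussian arms, z-tests and a fixed sampling schedule, and they extend to rules that reject more than the step-up procedure.
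2. For BH, Theorem 2 and Corollary 1 give the optimal correction with its leading constant. This settles, for each action set, how far Propositions 1–3 of XWR can be improved when the p-processes are local in the sense of Section 2.1.
3. Theorem 3 shows that requiring a minimum number of discoveries removes both $\log k$ and $\log(1/\delta)$. It also identifies the second-order cost exactly.

**Formal problem setup.** There are $k\ge2$ arms. The action set $\mathcal K\subseteq 2^{[k]}$ is a family of *superarms* whose union is $[k]$, and $d=\max_{I\in\mathcal K}|I|$. The reward vectors $(X_{1,t},\dots,X_{k,t})$ are i.i.d. over $t$, with an arbitrary joint law and marginals $\nu_i$. Arm $i$ is null, written $i\in\mathcal H_0$, if $\nu_i$ lies in a prespecified set of distributions.

In round $t$ the algorithm chooses $I_t\in\mathcal K$ and observes $(X_{i,t})_{i\in I_t}$. The filtration $(\mathcal F_t)$ is generated by these observations and by independent private randomness contained in $\mathcal F_0$. The choice $I_t$ is $\mathcal F_{t-1}$-measurable. For a rejection set $S$, let
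$$\mathrm{FDP}(S)=\frac{|S\cap\mathcal H_0|}{|S|\vee1},\qquad \mathrm{FDR}(S)=\mathbb E[\mathrm{FDP}(S)].$$
Logarithms are natural.

## 2 Technical preliminaries

### 2.1 Local p-processes

A $[0,1]$-valued variable $Q$ is *superuniform* if $\mathbb P(Q\le u)\le u$ for all $u\ge0$. We call the p-process $(P_{i,t})$ of arm $i$ *local* if it has one of two forms.

- **(L1)** $P_{i,t}$ is a fixed function $\psi_i$ of the rewards seen so far from arm $i$. Moreover, $\inf_{n\ge0}\psi_i(Y_1,\dots,Y_n)$ is superuniform whenever the $Y_j$ are i.i.d. from a null distribution.
- **(L2)** $P_{i,t}=1\wedge(\max_{t'\le t}E_{i,t'})^{-1}$. Under the null, $(E_{i,t})$ is a nonnegative $(\mathcal F_t)$-supermartingale with $E_{i,0}\le1$ that changes only when $i\in I_t$.

XWR use (L1) to prove their Proposition 1. Form (L2) also permits bets that depend on the history of every arm. Some locality is needed, since otherwise the p-values could be arbitrary superuniform functions of the private randomness.

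### 2.2 Step-up procedures with FDR control

Fix critical values $0=a_0\le a_1\le\dots\le a_k<1$. A set $S$ is *self-consistent* if every p-value in $S$ is at most $a_{|S|}$. The *step-up procedure* outputs the largest such set. BH at level $\alpha$ is the case $a_r=\alpha r/k$.

**Fact 1** (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). *Under arbitrary dependence, a self-consistent set has FDR at most $k\sum_{r}(a_r-a_{r-1})/r$. For BH this is $\alpha\ell_k$.*

**Fact 2** (Su, 2018). *If the null p-values are independent and $a_r=\alpha r/k$, a self-consistent set has FDR at most $\alpha(1+\log(1/\alpha))$.*

Let $W(\mathcal K,a)$ be the *worst-case FDR* of the step-up procedure. This is the supremum of its FDR over hypotheses, reward laws, local p-processes, exploration rules and finite stopping times.

A rule *dominates* the step-up procedure if it always rejects at least the same arms and never rejects an arm whose p-value is $1$. Such a rule may be randomized and may use the whole history.

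### 2.3 Greedy covers

Choose $C_1,\dots,C_J\in\mathcal K$ in turn, each covering as many uncovered arms as possible, until all arms are covered. Ties are broken arbitrarily. Define the blocks $B_j=C_j\setminus\bigcup_{l<j}C_l$, and let $b_i\le d$ be the size of the block containing arm $i$. The entropy of the cover is
$$H=\sum_j\frac{|B_j|}{k}\log\frac{k}{|B_j|}=\log k-\frac1k\sum_i\log b_i .$$
The next fact interprets $H$; our proofs do not use it.

**Fact 3** (Cardinal, Fiorini and Joret, 2008). *$H$ exceeds by at most $1$ the minimum entropy of a partition of $[k]$ into subsets of superarms.*

## 3 The worst-case FDR of an action set

### 3.1 Matching upper and lower bounds

For $m\in[k]$ and $x\ge0$, put
$$G_m(x)=\sum_{r=1}^m\frac{(a_r\wedge \frac xk)-(a_{r-1}\wedge \frac xk)}{r},$$
and define
$$\theta=\max_{r\in[k]}\frac{ka_r}{r},\qquad A=\sum_iG_k(b_i),\qquad L_m=\Big(1-\frac{m-1}{k}\Big)^2\sum_iG_m(b_i).$$
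Thus $A$ is the bound of Fact 1, with the critical values of arm $i$ truncated at $b_i/k$. All proofs are in Appendix B.

**Theorem 1.** *The following hold for every action set and all critical values.*

*(a) For local p-processes and any exploration rule, every sequence $(S_t)$ of self-consistent sets satisfies $\mathbb E[\sup_t\mathrm{FDP}(S_t)]\le A+8\theta$.*

*(b) For every $m\in[k]$,*
$$W(\mathcal K,a)\ge\max\left\{\frac{L_m}{1+4L_m}-4\theta,\ \ \frac{(k-m+1)a_m}{m+(k-m+1)a_m}\right\}.$$

*(c) If $a_k\le2a_{\lceil k/2\rceil}$, then*
$$\tfrac1{178}\min\{1,A+\theta\}\le W(\mathcal K,a)\le8\min\{1,A+\theta\}.$$

*The lower bounds also hold for the worst-case FDR of every rule that dominates the step-up procedure.*

The upper bound splits each null p-value at $b_i/k$. Below this point we pay for arbitrary dependence. Above it, the count of small null p-values concentrates, because each round moves the conditional laws of the queried arms only. For the lower bound, we make the p-values within each block as unfavorable as possible below this point, and choose the number of true discoveries through the stopping time.

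For BH, the two bounds have the same leading term. Write $W_\alpha$ for its worst-case FDR at level $\alpha\in(0,1)$, and set
$$\Lambda_\alpha=\frac1k\sum_{i=1}^k\log\Big(k\wedge\frac{b_i}{\alpha}\Big).$$

**Theorem 2.** *For every action set,*
$$\Lambda_\alpha-\log(1+\Lambda_\alpha)-6-4\alpha(1+\Lambda_\alpha)^2\ \le\ \frac{W_\alpha}{\alpha}\ \le\ \Lambda_\alpha+9 .$$
*If $d\le\alpha k/(1+\log k)$, then $\Lambda_\alpha=\log(k/\alpha)-H$, and the term $\log(1+\Lambda_\alpha)$ can be omitted. The upper bound holds for all self-consistent sets, and the lower bound for all rules that dominate BH.*

**Corollary 1.** *Let $\delta^*=\sup\{\alpha:W_\alpha\le\delta\}$. As $\delta\to0$ and $k\to\infty$, uniformly over action sets,*
$$\delta^*=(1+o(1))\,\delta/\Lambda_\delta .$$

We always have $\log k-H\le\Lambda_\delta\le\log(k/\delta)-H$. So when $\log(1/\delta)=o(\log k)$, the level $\delta/\ell_k$ of XWR is first-order optimal if and only if $H=o(\log k)$. Structured rejection sets, for which their Proposition 3 reduces the level further, have no additional first-order cost.

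### 3.2 Illustrative examples

**Table 1.** FDR inflation of BH at level $\alpha\ge1/k$.

| Action set | Bound of XWR | $\Lambda_\alpha$ |
|---|---|---|
| Single arms | $(1+\log(1/\alpha))\wedge\ell_k$ | $\log(1/\alpha)$ |
| All sets of size $d$, where $d$ divides $k$ | $\ell_k$ | $\log(k\wedge d/\alpha)$ |
| Single arms and one set of size $\gamma k$, $\gamma\ge\alpha$ | $\ell_k$ | $\gamma\log k+(1-\gamma)\log(1/\alpha)$ |
| Full feedback | $\ell_k$ | $\log k$ |

**Example: neighborhoods in a graph.** Let each superarm consist of a node and its neighbors. The greedy blocks lie in the neighborhoods of distinct nodes, so
$$\Lambda_\alpha\le\log\frac1\alpha+\frac1k\sum_v(1+\deg v)\log(1+\deg v).$$
The correction stays bounded as the graph grows whenever this average does, even if there are large hubs. On the graph of ten equal cliques simulated by XWR, however, $\Lambda_\alpha=\log k$ for $\alpha\le0.1$. There the factor $\log k$ is necessary in the worst case.

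**Example: pairs can couple all the arms.** Index $k=2^n$ arms by $\{0,1\}^n$. Let arm $i$ receive the reward $i\oplus Z_t$, where $Z_t$ is uniform on $\{0,1\}^n$. Its p-process drops from $1$ to $1/k$ if bit $l$ of its $l$th reward is zero for every $l\le n$. This process has form (L1).

Now run a knockout tournament. At stage $l$, query each pair of surviving arms whose indices agree after coordinate $l$. The two indices differ in coordinate $l$, so exactly one arm sees a zero in bit $l$, and that arm survives. In the end, exactly one p-value equals $1/k$. No two p-values are independent, although only pairs were queried.

## 4 FDR guarantees with a minimum number of discoveries

The logarithms in Theorem 2 come from rejection sets of size at most $d/\alpha$. This suggests fixing $r_0\in[k]$ and using
$$a_r=\frac{\alpha r}{k}\,\mathbf 1\{r\ge r_0\}.\tag{1}$$
Asymptotic validity of BH with many rejections is familiar when the empirical distribution of the p-values is assumed to converge (Storey, Taylor and Siegmund, 2004). The next result is uniform over reward laws, exploration rules and stopping times.

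**Theorem 3.** *Let $s=\alpha r_0/d$. Let the p-processes be local, and let each $S_t$ be self-consistent for (1).*

*(a) $\mathbb E[\sup_t\mathrm{FDP}(S_t)]\le\alpha(1+s^{-1/3})^2$.*

*(b) There is a universal function $\varepsilon(s)$, tending to $0$ as $s\to\infty$, such that*
$$\mathbb E\big[\sup_t\mathrm{FDP}(S_t)\big]\le\alpha+(1+\varepsilon(s))\sqrt{\frac{2\alpha d}{\pi r_0}} .$$

*(c) Suppose that $\alpha\le1/2$ and $\mathcal K$ contains $\lfloor k/d\rfloor$ disjoint superarms of size $d$. If $s\to\infty$ and $k/(r_0\sqrt s)\to\infty$, then*
$$W(\mathcal K,a)=\alpha+(1+o(1))\sqrt{\frac{2\alpha d}{\pi r_0}} .$$

Part (c) is attained by perfectly correlated rewards within fixed blocks. To second order, adaptive regrouping of the arms cannot increase the FDR beyond this.

For a numerical illustration, take $k=10^6$, $d=2$, $r_0=1000$ and $\delta=0.1$. Part (a) permits $\alpha=0.056$. The levels of XWR, which require no minimum number of discoveries, are about $0.007$ for dependent rewards and $0.020$ for independent ones. Small rejection sets need not be given up entirely. By Fact 1, using $a_r=\alpha' r/k$ for $r<r_0$, with $\alpha'\le\alpha$, adds at most $\alpha'\ell_{r_0}$ to the FDR bound.

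## 5 Conclusion

We found the optimal BH correction for every combinatorial action set. It equals $\log k$ to first order for action sets with low cover entropy, and it does not grow with $k$ when queries have bounded size. Once many more than $d/\delta$ discoveries are required, p-processes can be used at nearly the same nominal level as e-processes.

Our lower bounds take the worst case over all local p-processes, as a modular guarantee must. Narrower classes can need less correction, as Tavyrikov, Goeman and de Heide (2026) show for Simes' test on running maxima. We have not optimized the constants in Theorem 1 or the additive constants in Theorem 2. For moderate $k$, Fact 1 may still give the smaller bound.

## Appendix A Technical lemmas

### A.1 Uniform variables below local p-processes

Fix a horizon $T$. Replace the experiment after time $T$ by $k$ extra rounds. Round $T+i$ has $I_{T+i}=\{i\}$ and reveals only an independent uniform variable $\xi_i$. We keep the notation $(\mathcal F_t)_{t\le T+k}$, and write $\Delta$ for increments in time. Every $I_t$ is still contained in a superarm.

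**Lemma 1.** *There are $\mathcal F_{T+k}$-measurable variables $U_1,\dots,U_k$ such that:*

1. *$U_i\le\min_{t\le T}P_{i,t}$ almost surely for $i\in\mathcal H_0$;*
2. *each $U_i$ is uniform on $[0,1]$ given $\mathcal F_0$;*
3. *for bounded measurable $g$, the martingale $\mathbb E[g(U_i)\mid\mathcal F_t]$ changes only when $i\in I_t$.*

*Proof.* For a non-null arm take $U_i=\xi_i$. Fix a null arm $i$. We first find adapted probability measures $\rho_t$ on $[0,1]$, with distribution functions $F_t$, that have the following properties:

- $F_0(u)\le u$, and $F_t(u)$ is a supermartingale for each $u$;
- $\rho_t=\rho_{t-1}$ when $i\notin I_t$;
- $\rho_t$ is supported on $[0,\min_{t'\le t}P_{i,t'}]$.

Under (L1), let $\rho_t$ be the law of $\inf_n\psi_i(Y_1,\dots,Y_n)$ when the observed rewards of arm $i$ are continued by independent draws from $\nu_i$. Each $F_t(u)$ is a martingale, because $I_t$ is predictable and $X_{i,t}$ has law $\nu_i$ given $\mathcal F_{t-1}$.

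Under (L2), let $F_t(u)=uE_{i,t}$ for $u<P_{i,t}$, and $F_t(u)=1$ otherwise. For $u<1$, this is the supermartingale $1\wedge uE_{i,t}$ stopped on reaching $1$. The other properties are immediate in both cases.

Next we construct a measure-valued martingale $\tilde\rho_t$ whose distribution functions satisfy $\tilde F_t\ge F_t$. Let $\tilde\rho_0$ be uniform. Given $\tilde\rho_{t-1}$, let $\bar\rho=\mathbb E[\rho_t\mid\mathcal F_{t-1}]$, with distribution function $\bar F\le F_{t-1}\le\tilde F_{t-1}$. Consider the $\mathcal F_{t-1}$-measurable kernel
$$x\mapsto\tilde F_{t-1}^{-1}\big(\bar F(x-)+\zeta\,(\bar F(x)-\bar F(x-))\big),\qquad\zeta\text{ uniform on }[0,1].$$
It sends $\bar\rho$ to $\tilde\rho_{t-1}$ and never increases $x$. Let $\tilde\rho_t$ be the image of $\rho_t$ under this kernel. Then $\tilde F_t\ge F_t$ and $\mathbb E[\tilde\rho_t\mid\mathcal F_{t-1}]=\tilde\rho_{t-1}$. If $i\notin I_t$, then $\rho_t=\bar\rho$, so $\tilde\rho_t=\tilde\rho_{t-1}$.

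Set $U_i=\tilde F_T^{-1}(\xi_i)$. Then $\mathbb E[g(U_i)\mid\mathcal F_t]$ equals $\int g\,d\tilde\rho_{t\wedge T}$ for $t<T+i$, and $g(U_i)$ afterwards. All three claims follow. ∎

### A.2 Moment and comparison inequalities

The next lemma gives adaptive versions of the variance drop inequality (Madiman and Barron, 2007) and of Finner's (1992) inequality.

**Lemma 2.** *Let $g$ be bounded and measurable.*

*(a) Let $B\subseteq[k]$, and let $w_i>0$ satisfy $\sum_{i\in I\cap B}1/w_i\le1$ for all $I\in\mathcal K$. Then*
$$\operatorname{Var}\sum_{i\in B}g(U_i)\le\sum_{i\in B}w_i\operatorname{Var}g(U_i).$$

*(b) $\mathbb E\exp\big(\sum_{i=1}^kg(U_i)\big)\le\big(\mathbb Ee^{d\,g(U_1)}\big)^{k/d}$.*

*Proof.* (a) Let $M_{i,t}=\mathbb E[g(U_i)\mid\mathcal F_t]$. Only arms in $I_t$ move in round $t$, so Cauchy–Schwarz gives
$$\Big(\sum_{i\in B}\Delta M_{i,t}\Big)^2\le\sum_{i\in B}w_i(\Delta M_{i,t})^2.$$
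Take expectations, sum over $t$, and use orthogonality of martingale increments.

(b) Let $N_{i,t}=\mathbb E[e^{d\,g(U_i)}\mid\mathcal F_t]$. In each round, a predictable set of at most $d$ of these martingales moves. The conditional Hölder inequality therefore shows that $\prod_iN_{i,t}^{1/d}$ is a supermartingale. Compare its initial and final values. ∎

For the sharp constant in Theorem 3 we use a Lindeberg-type comparison with a Gaussian vector. Norms are Euclidean for vectors and Frobenius for matrices.

**Lemma 3.** *Let $g:[0,1]\to\mathbb R^n$ be measurable with $|g|\le\beta$. Put $\epsilon=d\beta$ and $v=dk\,\mathbb E|g(U_1)|^2$. Let $\phi\in C^4(\mathbb R^n)$ be convex, with bounded derivatives of orders one to four. If $Z\sim N(0,\,dk\operatorname{Cov}g(U_1))$, then*
$$\mathbb E\,\phi\Big(\sum_i\big(g(U_i)-\mathbb Eg(U_i)\big)\Big)\le\mathbb E\phi(Z)+C_\phi\, v(\epsilon+\epsilon^2),$$
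*where $C_\phi$ depends only on $\phi$.*

*Proof.* Let $M_{i,t}=\mathbb E[g(U_i)\mid\mathcal F_t]$ and $N_{i,t}=\mathbb E[g(U_i)g(U_i)^\top\mid\mathcal F_t]$. Define
$$M_t=\sum_i(M_{i,t}-M_{i,0}),\qquad\Gamma_t=d\sum_i\big(N_{i,t}-M_{i,t}M_{i,t}^\top\big)\succeq0 .$$
For $\Gamma\succeq0$, let $\Psi(y,\Gamma)$ be the mean of $\phi$ under $N(y,\Gamma)$. Then $\Psi(M_0,\Gamma_0)=\mathbb E\phi(Z)$. Since $\Gamma_{T+k}=0$, the left side of the claim is $\mathbb E\Psi(M_{T+k},\Gamma_{T+k})$.

Along a segment of positive semidefinite matrices, the derivative of $\Psi$ in direction $D$ is $\frac12\langle\nabla_y^2\Psi,D\rangle$. Together with Taylor's formula, this gives
$$\Delta\Psi=\nabla_y\Psi\cdot\Delta M_t+\tfrac12\big\langle\nabla_y^2\Psi,\ \Delta M_t\Delta M_t^\top+\Delta\Gamma_t\big\rangle+O_\phi\big(|\Delta M_t|^3+|\Delta M_t||\Delta\Gamma_t|+|\Delta\Gamma_t|^2\big),$$
with derivatives evaluated at $(M_{t-1},\Gamma_{t-1})$.

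The first term has conditional mean zero. The second has nonpositive conditional mean, because $\nabla^2_y\Psi\succeq0$ and
$$\Delta M_t\Delta M_t^\top\preceq d\sum_i\Delta M_{i,t}\Delta M_{i,t}^\top,\qquad\mathbb E[\Delta\Gamma_t\mid\mathcal F_{t-1}]=-d\sum_i\mathbb E[\Delta M_{i,t}\Delta M_{i,t}^\top\mid\mathcal F_{t-1}].$$

It remains to sum the errors. We have $|\Delta M_t|\le2\epsilon$ and $\sum_t\mathbb E|\Delta M_t|^2\le v$. Also,
$$|\Delta(M_{i,t}M_{i,t}^\top)|\le2\beta|\Delta M_{i,t}|,\qquad\sum_t\mathbb E|\Delta N_{i,t}|^2\le\beta^2\,\mathbb E|g(U_1)|^2 .$$
At most $d$ summands of $\Gamma_t$ move in a round. Hence $\sum_t\mathbb E|\Delta\Gamma_t|^2\le9d^3k\beta^2\,\mathbb E|g(U_1)|^2=9\epsilon^2v$. The expected sums of the three error terms are thus at most $2\epsilon v$, $3\epsilon v$ and $9\epsilon^2v$. ∎

### A.3 From p-values to bandit instances

The following lemma realizes the informed adversary of Su (2018) by a stopping time. Tavyrikov, Goeman and de Heide (2026, Section 7.4) also use this adversary sequentially.

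**Lemma 4.** *Let $C_1,\dots,C_J\in\mathcal K$ be any cover, with blocks $B_j=C_j\setminus\bigcup_{l<j}C_l$. Let $m\in[k]$, and let $\mathcal H_0\subseteq[k]$ omit at least $m-1$ arms. Let $(Q_i)_{i\in\mathcal H_0}$ be superuniform variables that are independent across blocks. Then every rule dominating the step-up procedure has worst-case FDR at least*
$$\mathbb E\Big[1\wedge\max_{r\le m}\frac{\#\{i\in\mathcal H_0:Q_i\le a_r\}}{r}\Big].\tag{2}$$

*Proof.* Replacing each $Q_i$ by its independently randomized probability integral transform can only decrease it. So we may assume that each $Q_i$ is uniform.

Let arm $i$ have law $N(\mu_i,1)$ and null hypothesis $\mu_i\le0$. Its p-process equals $1$ before its $n_i$th pull. From that pull on, it equals the one-sided z-test p-value of the first $n_i$ rewards. This has form (L1). Query $C_1,\dots,C_J$ cyclically.

For null arms take $n_i=1$. In each round, their rewards are a fresh copy of $(\Phi^{-1}(1-Q_i))_{i\in\mathcal H_0}$, where $\Phi$ is the standard normal distribution function. After round $J$, the null p-values have the law of $(Q_i)$ and never change again.

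Give the non-null arms independent $N(\mu,1)$ rewards. Choose their sample sizes $n_i$ so that their tests are completed in distinct rounds $t_1<t_2<\cdots$, all later than $t_0=J$. As $\mu\to\infty$, the probability tends to one that all their final p-values are below every positive critical value. Work on this event.

At time $J$, find the smallest $r$ attaining the maximum in (2), and let $v=r\wedge\#\{i\in\mathcal H_0:P_{i,J}\le a_r\}$. If $v=0$, stop. Otherwise stop at time $t_{r-v}$, which exists because $r-v\le m-1$.

At that time at least $r$ p-values are at most $a_r$, so the rule rejects at least $v$ nulls. It rejects at most $r-v$ non-nulls, since the others still have p-value $1$. Its FDP is therefore at least $v/r$. Let $\mu\to\infty$. ∎

## Appendix B Proofs

For each upper bound it suffices, by monotone convergence, to treat times $t\le T$. We use the variables $U_i$ of Lemma 1. We also use the following inequality, valid whenever $\mathbb EZ_j\le1$ for all $j$:
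$$\mathbb E\sup_jZ_j\le1+\mathbb E\Big(\sum_j(Z_j-\mathbb EZ_j)^2\Big)^{1/2}\le1+\Big(\sum_j\operatorname{Var}Z_j\Big)^{1/2}.\tag{3}$$

### B.1 Proof of Theorem 1

Let $f(u)=1/r$ for $u\in(a_{r-1},a_r]$, and $f(u)=0$ for $u>a_k$. Then $f$ is nonincreasing, and
$$f(u)\le\frac{\theta}{ku},\qquad G_m(x)=\int_0^{a_m\wedge (x/k)}f(u)\,du .$$
In particular, $G_m$ is concave and $G_m(0)=0$.

**Part (a).** We treat small p-values by the argument behind Fact 1 and the rest separately. Wei (2026) uses a related split for Gaussian dependence.

The greedy cover has the property that, for all $I\in\mathcal K$ and $z\ge1$,
$$\#\{i\in I:b_i\le z\}\le z .$$
Indeed, just before the first step whose block has size at most $z$, all these arms are uncovered and $I$ is available. It follows that the $l$th smallest $b_i$ in $I$ is at least $l$. Therefore
$$\sum_{i\in I:\,b_i\le z}\frac1{2\sqrt{zb_i}}\le\frac1{2\sqrt z}\sum_{l\le z}l^{-1/2}\le1 .\tag{4}$$

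For $z\in\{2,4,8,\dots\}$, let $Z_z=z^{-1}\#\{i:b_i\le z,\ U_i\le z/k\}$, so that $\mathbb EZ_z\le1$. By (4), Lemma 2(a) applies with $w_i=2\sqrt{zb_i}$, and gives
$$\sum_z\operatorname{Var}Z_z\le\frac2k\sum_i\sum_{z\ge b_i}\sqrt{b_i/z}\le\frac{2}{1-2^{-1/2}}<9 .$$
Thus $\mathbb E\sup_zZ_z\le4$ by (3).

Let $S$ be self-consistent at some time $t\le T$, with $|S|=r\ge1$. Every null $i\in S$ has $U_i\le a_r$, and so $1/r\le f(U_i)$. The nulls in $S$ with $U_i\le b_i/k$ therefore contribute at most
$$\sum_if(U_i)\mathbf 1\{U_i\le b_i/k\}$$
to the FDP. This variable has mean $A$.

If $S$ contains any other null, then $ka_r>1$. Let $z$ be the power of two with $ka_r\le z<2ka_r$. Each such null has $b_i<kU_i\le z$, so together they contribute at most $zZ_z/r\le2\theta\sup_zZ_z$. Neither bound depends on $S$ or $t$. Taking expectations proves (a).

**Part (b), first bound.** Choose $m-1$ non-null arms uniformly at random, and let $c_j=|B_j\cap\mathcal H_0|$. By concavity of $G_m$ and Jensen's inequality,
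$$\mathbb E[c_jG_m(c_j)]\ge\frac{G_m(|B_j|)}{|B_j|}\,\mathbb Ec_j^2\ge\Big(1-\frac{m-1}k\Big)^2|B_j|\,G_m(|B_j|).$$
So we can fix $\mathcal H_0$ with $L:=\sum_jc_jG_m(c_j)\ge L_m$. Put $\eta=1/(1+2L)$.

Within each block we use a truncated form of the extremal laws of Hommel (1983) and Guo and Rao (2008). Blocks are independent. For a block with $c=c_j\ge1$ nulls, let
$$p_r=(a_r\wedge c/k)-(a_{r-1}\wedge c/k).$$
The block selects rank $r\le m$ with probability $\eta cp_r/(r\wedge c)$, and otherwise selects no rank. These probabilities sum to at most $\eta(cG_m(c)+1)\le1$.

If rank $r$ is selected, a uniformly random set of $r\wedge c$ nulls in the block receives $Q_i=a_r$. All remaining nulls receive $Q_i=1$. Each null is chosen at rank $r$ with probability $\eta p_r\le a_r-a_{r-1}$, so $Q_i$ is superuniform.

Let $D_j=(r\wedge c_j)/r$ if block $j$ selects rank $r$, and $D_j=0$ if it selects none. Then (2) is at least $\mathbb E\max_jD_j$, and $\mathbb ED_j=\eta c_jG_m(c_j)$. Separating the ranks $r\le c_j$, where $D_j=1$, from the others gives
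$$\mathbb E\sqrt{D_j}\le\mathbb ED_j+\eta\int_0^{c_j/k}\sqrt{c_jf(u)}\,du\le\mathbb ED_j+2\eta\sqrt\theta\,\frac{c_j}k .$$
Now $\max_jD_j\ge\sum_jD_j-\sum_{j<l}\sqrt{D_jD_l}$. By independence,
$$\mathbb E\max_jD_j\ge\eta L-\tfrac12\eta^2(L+2\sqrt\theta)^2\ge\frac{L(1+L)}{(1+2L)^2}-4\theta\ge\frac L{1+4L}-4\theta .$$
The last expression increases in $L$, so Lemma 4 gives the first bound.

**Part (b), second bound.** Take $n=k-m+1$ nulls with independent uniform $Q_i$. Let $V\sim\mathrm{Bin}(n,a_m)$ and $V'\sim\mathrm{Bin}(n-1,a_m)$. With the convention $0/0=0$, the quantity (2) is at least
$$\mathbb E\frac{V}{V+m-1}=na_m\,\mathbb E\frac1{V'+m}\ge\frac{na_m}{m+na_m},$$
by Jensen's inequality.

**Part (c).** The upper bound follows from (a). For the lower bound, let $w$ be the worst-case FDR of a dominating rule, and put $h=\lceil k/2\rceil$.

Since $a_k\le2a_h$, some $m\le h$ has $ka_m/m\ge\theta/2$. For this $m$ we have $k-m+1\ge k/2$, so (b) gives $w\ge\theta/(4+\theta)$. If $\theta\ge1$, we are done.

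Otherwise $\theta\le5w$, and (b) gives $L_h/(1+4L_h)\le21w$. Moreover,
$$A\le4L_h+k(a_k-a_h)/h\le4L_h+\theta .$$
Using $1\wedge y\le2y/(1+y)$, we conclude that
$$1\wedge(A+\theta)\le(1\wedge4L_h)+2\theta\le168w+10w .\qquad∎$$

### B.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For BH we have $\theta=\alpha$ and
$$G_m(b)=\frac\alpha k\int_0^{m\wedge (b/\alpha)}\frac{dy}{\lceil y\rceil}.$$
For $z\ge1$, the integral $\int_0^z dy/\lceil y\rceil$ lies between $\log z$ and $1+\log z$. Thus $A\le\alpha(1+\Lambda_\alpha)$, and Theorem 1(a) gives the upper bound.

For the lower bound, set
$$m=\Big\lceil \frac{k}{1+\Lambda_\alpha}\Big\rceil,\qquad\Lambda'=\frac1k\sum_i\log\Big(m\wedge\frac{b_i}\alpha\Big).$$
Then $\Lambda_\alpha-\log(1+\Lambda_\alpha)\le\Lambda'\le\Lambda_\alpha$, and
$$\alpha(\Lambda'-2)\le\alpha\Big(1-\frac2{1+\Lambda_\alpha}\Big)\Lambda'\le L_m\le\alpha(1+\Lambda_\alpha).$$
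Theorem 1(b) gives a worst-case FDR of at least
$$L_m-4L_m^2-4\alpha\ge\alpha(\Lambda'-6)-4\alpha^2(1+\Lambda_\alpha)^2 .$$
Finally, $\Lambda_\alpha\le\log k$. So if $d\le\alpha k/(1+\log k)$, every $b_i/\alpha$ is at most $m$, and $\Lambda'=\Lambda_\alpha=\log(k/\alpha)-H$. ∎

*Proof of Corollary 1.* We have $\Lambda_\delta\ge\log(k\wedge1/\delta)\to\infty$. Fix $c>0$ and put $\alpha=c\delta/\Lambda_\delta$. Eventually
$$\Lambda_\delta\le\Lambda_\alpha\le\Lambda_\delta+\log(\Lambda_\delta/c).$$
Hence both bounds on $W_\alpha$ in Theorem 2 equal $(c+o(1))\delta$, uniformly in $\mathcal K$. For $c<1$, the level $\alpha$ is eventually valid. For $c>1$, it is eventually invalid. So is every higher level, since BH at a higher level dominates BH at level $\alpha$. ∎

### B.3 Proof of Theorem 3

Let $V(u)=\#\{i:U_i\le u\}$ for $u\ge0$. Put $u_0=\alpha r_0/k$, so that $ku_0=ds$. Almost surely, a self-consistent set of size less than $r_0$ contains no null. Therefore
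$$\max_{t\le T}\mathrm{FDP}(S_t)\le\alpha\sup_{u\ge u_0}\frac{V(u)}{ku}.\tag{5}$$

**Part (a).** Let $q=1+s^{-1/3}$, and $Z_j=V(u_0q^j)/(ku_0q^j)$ for $j\ge1$. The supremum in (5) is at most $q\sup_jZ_j$. Lemma 2(a) with $w_i=d$ gives
$$\sum_j\operatorname{Var}Z_j\le\sum_{j\ge1}\frac1{sq^j}=s^{-2/3}.$$
Now apply (3).

**Part (b).** Define
$$Y(x)=\frac{V(xu_0)-k(1\wedge xu_0)}{d\sqrt s},\qquad x\ge0 .$$
The right side of (5) is at most $\alpha+\alpha s^{-1/2}\sup_{x\ge1}Y(x)/x$. It suffices to show that the mean of this supremum is at most $\sqrt{2/\pi}+o(1)$, uniformly over instances.

*Step 1: increments.* Let $h\ge1/s$ and $|\lambda|\le1$. Apply Lemma 2(b) to $\lambda/d$ times the indicator of $(xu_0,(x+h)u_0]$. This gives
$$\log\mathbb E\exp\big(\lambda\sqrt s\,(Y(x+h)-Y(x))\big)\le sh(e^\lambda-1-\lambda)\le sh\lambda^2 .$$
Taking $\lambda=\pm(sh)^{-1/2}$ and using $y^4\le24\cosh y$, we get $\|Y(x+h)-Y(x)\|_4\le3\sqrt h$.

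Subdivide $[x,x+h]$ dyadically until the mesh lies in $[1/s,2/s)$. The increment from $x$ to a grid point is a sum of at most one increment from each dyadic level. Its maximum over the grid therefore has $L^4$ norm at most
$$\sum_{l\ge0}2^{l/4}\cdot3\sqrt{h2^{-l}}\le19\sqrt h .$$
Since $V$ is nondecreasing, $Y$ exceeds its value at the next grid point by at most $2/\sqrt s\le2\sqrt h$. Hence
$$\Big\|\sup_{x\le y\le x+h}\big(Y(y)-Y(x)\big)\Big\|_4\le21\sqrt h .\tag{6}$$

*Step 2: reduction to a finite grid.* Fix an integer $R\ge2$, and assume $s\ge R^3$. Let $(x_l)$ be the grid of mesh $R^{-3}$ on $[1,R]$, which has at most $R^4$ points.

By (6), the largest upward increment from the left end of a cell has mean at most $(R^4)^{1/4}\cdot21R^{-3/2}=21R^{-1/2}$. Applying (6) to the intervals $[0,2^{j+1}R]$ gives
$$\mathbb E\sup_{x\ge R}\frac{Y(x)^+}{x}\le\sum_{j\ge0}\frac{21\sqrt{2^{j+1}R}}{2^jR}=O(R^{-1/2}).$$
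Consequently, with a universal implied constant,
$$\mathbb E\sup_{x\ge1}\frac{Y(x)}x\le\mathbb E\max_l\frac{Y(x_l)^+}{x_l}+O(R^{-1/2}).$$

*Step 3: Gaussian comparison.* Let
$$\phi(y)=R^{-1}\log\Big(1+\sum_le^{Ry_l/x_l}\Big),\qquad g(u)=\Big(\frac{\mathbf 1\{u\le x_lu_0\}}{d\sqrt s}\Big)_l .$$
Then $0\le\phi(y)-\max_ly_l^+/x_l\le R^{-1}\log(1+R^4)$. Lemma 3 applies with $\epsilon=R^2/\sqrt s$ and $v\le R^5$. For fixed $R$, its error tends to zero as $s\to\infty$.

The Gaussian vector in that lemma consists of a Brownian bridge evaluated at the points $1\wedge x_lu_0$ and divided by $\sqrt{u_0}$. Adding an independent centered Gaussian vector gives it the law of $(\mathbb B(x_l))_l$, where $\mathbb B$ is standard Brownian motion. By Jensen's inequality, this addition cannot decrease the mean of $\phi$. Time inversion and the reflection principle give
$$\mathbb E\sup_{x\ge1}\frac{\mathbb B(x)}x=\mathbb E\sup_{0\le y\le1}\mathbb B(y)=\sqrt{2/\pi},$$
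and this supremum is almost surely nonnegative. Letting $s\to\infty$ and then $R\to\infty$ proves (b).

**Part (c).** Only the lower bound remains. Fix $R$ and the grid $(x_l)$ as above. Put $m=Rr_0$, which is eventually less than $k/2$.

Take $n=\lfloor(k-m)/d\rfloor$ of the disjoint superarms as the nulls, and complete them to a cover. Give all arms in each of these superarms the same uniform $Q_i$, independently across superarms. Once $s\ge1$ we have $d\le r_0$, so
$$0\le1-\frac{nd}k\le\frac{(R+1)r_0}k=o(s^{-1/2}).$$
Let $r_l=\lceil x_lr_0\rceil\le m$, and define
$$Z_l=\sqrt s\,\Big(\frac{\#\{i\in\mathcal H_0:Q_i\le\alpha r_l/k\}}{\alpha r_l}-1\Big).$$
Then $\mathbb EZ_l=\sqrt s\,(nd/k-1)\to0$, and
$$\operatorname{Cov}(Z_l,Z_{l'})=\frac{nd}{k}\cdot\frac{r_0}{r_l\vee r_{l'}}\Big(1-\frac{\alpha(r_l\vee r_{l'})}k\Big)\to\frac1{x_l\vee x_{l'}} .$$
Up to a constant, $(Z_l)$ is a sum of $n$ independent vectors whose entries are bounded by $s^{-1/2}$. The Lindeberg central limit theorem gives $(Z_l)\Rightarrow(\mathbb B(x_l)/x_l)$.

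By Lemma 4 and $\alpha\le1/2$,
$$\sqrt s\,\Big(\frac{W(\mathcal K,a)}\alpha-1\Big)\ge\mathbb E\big[\sqrt s\wedge\max_lZ_l\big]\to\mathbb E\max_l\frac{\mathbb B(x_l)}{x_l}.$$
The expectations converge because the second moments are bounded. As $R\to\infty$, the last quantity tends to $\sqrt{2/\pi}$, by path continuity and dominated convergence. Since $\alpha s^{-1/2}=\sqrt{\alpha d/r_0}$, this proves (c). ∎
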